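# On the True Error of Reduced Flow Networks for Kantorovich–Wasserstein Distances between 2D-Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassetti, Gualandi and Veneroni approximate the Euclidean Wasserstein distance of order one by a minimum cost flow on a network $G_L$, whose arcs are the primitive lattice vectors of size at most $L$. The worst-case relative error is asymptotic to $1/(8L^2)$. We ask what error this network makes on a *given* pair of images. For any two bounded, compactly supported densities and almost every orientation of the grid, we prove that the error in the fine-grid limit is $(\Lambda+o(1))L^{-3}$, where $\Lambda$ is an explicit sum over the visible lattice points. When the transport directions have a density, the relative error averaged over orientations is asymptotic to $\kappa L^{-3}$, with a universal constant $\kappa\approx0.161$. For Lipschitz densities, the law also holds on $N\times N$ histograms with $L=o(N^{2/3})$. We further determine the asymptotic error of the best translation-invariant network with $m$ arcs per node. The main step shows that rerouting the Euclidean plan saves nothing to leading order.

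## 1. Introduction

It has been known since Monge that optimal transportation with Euclidean cost moves mass along segments that do not cross. A flow network on a grid offers only finitely many directions, so it must replace most of these segments by zigzags. Bassetti, Gualandi and Veneroni [1] proved that, for their network $G_L$, the largest possible relative error is $(1+o(1))/(8L^2)$. This value is reached by two point masses whose positions depend on $L$. The mean errors they measured on real images decrease visibly faster.

In this paper, we fix the images and let $L$ grow. What is the error, and which feature of the images determines it?

The answer involves a single function, the density $g$ of the directions in which mass travels. The error is $(\Lambda+o(1))L^{-3}$, and $\Lambda$ is a weighted sum of the values of $g$ at the lattice directions. An upper bound comes from sending the Euclidean plan through the network. The difficulty is the matching lower bound, because the flow may choose a different plan. We prove it without any regularity assumption on the optimal plan or on the potential.

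**Related Works.** The networks of [1] extend the construction of Ling and Okada [11] for the 1-norm. Their path metrics are chamfer distances, whose best worst-case errors are known and are of order $L^{-2}$ for every choice of arc weights [8]. Continuum limits of transportation on a fixed periodic graph are studied in [14]. To our knowledge, no asymptotic formula was known for the error on a general fixed pair of measures.

We use several existing ideas.

- Hall [9] showed that the sum of the cubes of the Farey gaps is asymptotic to a constant times $L^{-3}$. This is the source of our exponent. Angular gaps between visible points are studied in [2].
- We follow Mirebeau [13] in treating the orientation of the grid as generic.
- Transport rays and the Lipschitz continuity of their directions are classical [3, 5]. So is the fact that a smooth planar family of rays is calibrated for every norm, which underlies the entropies of [4].
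- Jacobs and Phillips [10] round an optimal plan to the cell centres and use midpoint cancellation to bound the binning error of $W_2^2$. We use the same device for $W_1$, with a bounded-variation estimate in place of regularity of the map.
- The expression $(\int g^{1/3})^3$ is familiar from polygonal approximation [12] and quantization [16].

**Outline.** Section 2 fixes the notation and states the key lower bound, Proposition 2.2. Section 3 contains the main results and derives them from this bound. Section 4 proves Proposition 2.2. Section 5 compares the constant with the experiments of [1].

## 2. Background

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $n_\theta=(\cos\theta,\sin\theta)$ and $n_\theta^\perp=(-\sin\theta,\cos\theta)$. The Lebesgue measure of a set $A$ is $|A|$.

### 2.1. Kantorovich distance and transport directions

Throughout, $\mu\ne\nu$ are probability measures on $\mathbb R^2$ with bounded, compactly supported densities, and $f$ is the density of $\nu-\mu$.

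A *gauge* is a norm that need not be symmetric. A function $u$ is *admissible* for a gauge if $u(y)-u(x)\le\|y-x\|$ for all $x,y$. For any two compactly supported measures of equal mass, Kantorovich duality [15, Ch. 5] states that

$$\min_\gamma\int\|y-x\|\,d\gamma=\max_{u\text{ admissible}}\int u\,d(\nu-\mu),\tag{2.1}$$

where $\gamma$ ranges over the couplings. A maximizer is called a *potential*. The value depends only on $\nu-\mu$.

Let $W$ be the value for the Euclidean norm, and fix an optimal plan $\gamma$ with marginals $f_-$ and $f_+$. Its *direction measure* is

$$\sigma(A)=\int_{\{\arg(y-x)\in A\}}|y-x|\,d\gamma,\qquad A\subset\mathbb T.$$

It has total mass $W$. We denote by $g$ the density of its absolutely continuous part.

### 2.2. Reduced networks and polygonal gauges

Take an $N\times N$ grid of mesh $h\le1$, rotated by an angle $\phi$, whose cells cover the supports. The histograms $\mu_h,\nu_h$ are obtained by moving the mass of each cell to its centre. Their exact Euclidean Kantorovich distance is $W^h$.

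A *stencil* $V$ is a finite set of primitive vectors of $\mathbb Z^2$ containing $(\pm1,0)$ and $(0,\pm1)$. Its network joins each centre to the centres at offsets in $V$, at a cost equal to the Euclidean length. Let $F_V^h$ be the minimum cost of a flow from $\mu_h$ to $\nu_h$. The network $G_L$ of [1] has the stencil

$$V_L=\{v\text{ primitive}:\|v\|_\infty\le L\},$$

and we shorten the subscript $V_L$ to $L$.

Put $\theta_v=\arg v$. The directions $\theta_v+\phi$, $v\in V$, cut $\mathbb T$ into closed arcs, called *gaps*. For an arc $I$ with length $\delta\le\pi/2$ and midpoint $\bar\theta$, set

$$p_I=\frac{n_{\bar\theta}}{\cos(\delta/2)},\qquad E_I(z)=(p_I\cdot z-|z|)_+,\qquad e_I(\theta)=E_I(n_\theta).$$

The function $e_I$ is positive exactly in the interior of $I$. Direct computation gives

$$e_I\le\frac{\delta^2}4,\qquad \operatorname{Lip}E_I\le\delta,\qquad \frac{\delta^3}{12}\le\int e_I\,d\theta=2\tan\frac\delta2-\delta=\frac{\delta^3}{12}+O(\delta^5).\tag{2.2}$$

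The polygon inscribed in the unit circle with vertices in the stencil directions has the gauge

$$\|z\|_V=|z|+\sum_{I\text{ gap}}E_I(z).$$

Let $W_V$ be the value of (2.1) for this gauge. It depends on $\phi$.

We shall use two standard properties of Farey sequences [7, §4.5]: consecutive vectors $v,v'$ of $V_L$ satisfy

$$|\det(v,v')|=1,\qquad\|v\|_\infty+\|v'\|_\infty>L.\tag{2.3}$$

**Lemma 2.1.** *For every stencil, $F_V^h\to W_V$ as $h\to0$. Moreover, $F_L^h$ is exactly the transportation cost from $\mu_h$ to $\nu_h$ for the norm $\|\cdot\|_L$.*

*Proof.* By flow decomposition, $F_V^h$ is the transportation cost for the shortest-path length. Every path from $x$ to $y$ has length at least $\|y-x\|_V$.

In lattice coordinates, write $y-x=\alpha v+\beta v'$ with $v,v'$ consecutive and $\alpha,\beta\ge0$. Take $\lfloor\alpha\rfloor$ steps $v$, then $\lfloor\beta\rfloor$ steps $v'$, and finish along the axes. Since $v,v'$ lie in one closed quadrant, the path stays in the grid. Its length is at most $\|y-x\|_V+C_Vh$. For $V_L$, the numbers $\alpha,\beta$ are integers by (2.3), as observed in [1], so there is no excess. Finally, binning changes (2.1) by $O(h)$. ∎

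### 2.3. Error bounds: main ideas

Using $\gamma$ as a competitor gives

$$0\le W_V-W\le\sum_{I\text{ gap}}\int e_I\,d\sigma.\tag{2.4}$$

It is not clear that this bound is sharp. Turning a segment by an angle of order $|I|$ brings it to a stencil direction, which saves a fraction of order $|I|^2$ of its cost. The Euclidean price of such a change is also of order $|I|^2$. Remark 3.6 shows that, for measures without densities, rerouting can remove the whole leading term. For densities we have the following bound.

**Proposition 2.2.** *There are Borel functions $g_k\ge0$ with $g_k\to g$ a.e., and numbers $\delta_k>0$, such that for every $k$, every stencil and every orientation,*

$$W_V-W\ \ge\ \frac1{12}\sum_{I\text{ gap},\ |I|\le\delta_k}|I|^3\,\sup_Ig_k .$$

The supremum is pointwise and includes the endpoints of $I$. The idea of the proof is that, for a typical direction, the nearby transport rays form families that almost pass through a point. Transportation along rays through a point is optimal for every gauge at once. We use this to modify the potential near each such family.

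## 3. The Error of Reduced Networks on 2D-Histograms

### 3.1. The cubic law

For a primitive vector $v$, put $\lambda_v=\|v\|_\infty/|v|^2$. Sums over $v$ run over all primitive vectors.

**Theorem 3.1.** *For almost every orientation $\phi$,*

$$\lim_{L\to\infty}L^3\,(W_L-W)=\Lambda(\phi):=\frac16\sum_v\lambda_v^3\;g(\theta_v+\phi)<\infty .$$

*Either $g=0$ a.e., or $\Lambda(\phi)>0$ for almost every $\phi$.*

**Corollary 3.2.** *If $\sigma$ is absolutely continuous, then*

$$\lim_{L\to\infty}\frac{L^3}{2\pi}\int_{\mathbb T}\frac{W_L-W}{W_L}\,d\phi=\kappa:=\frac1{12\pi}\sum_v\lambda_v^3\approx0.161 .$$

To interpret the conditions on $g$ and $\sigma$, suppose that a Euclidean potential $u$ is $C^2$, with nowhere vanishing Hessian, on a nonempty open set where $f\neq0$ a.e. The angle of $\nabla u$ is then a submersion on that set, so $g\not\equiv0$. If such sets cover $\{f\ne0\}$ up to a null set, then $\sigma$ is absolutely continuous. At the other extreme, a pure translation has $g=0$.

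### 3.2. Finite resolution

Binning changes both costs by $O(h)$, so Theorem 3.1 passes to histograms when $L^3h\to0$. For Lipschitz densities the range is larger.

**Theorem 3.3.** *Let $f$ be Lipschitz on $\mathbb R^2$. Then $|W^h-W|\le Ch^2$, with $C$ depending only on $f$. For almost every $\phi$,*

$$F_L^h-W^h=\big(\Lambda(\phi)+o(1)\big)L^{-3}+O\big(hL^{-3/2}+h^2\big)$$

*as $L\to\infty$, uniformly in $h$ and in the position of the grid. In particular, $L^3(F_L^h-W^h)\to\Lambda(\phi)$ whenever $L\to\infty$ and $L^3h^2\to0$.*

With $h\asymp1/N$, the choice $L\asymp N^{2/3}$ therefore computes $W$ up to $O(N^{-2})$, using $O(N^{10/3})$ arcs. The worst-case bound would require $L\asymp N$, and hence of order $N^4$ arcs.

### 3.3. Arbitrary and optimal stencils

**Theorem 3.4.** *Fix any orientation.*

*(a) If $\sigma$ is absolutely continuous, then, as the length $\delta$ of the longest gap of $V$ tends to zero,*

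$$W_V-W=\sum_{I\text{ gap}}\int e_I\,d\sigma+o(\delta^2).$$

*(b) With no assumption on $\sigma$,*

$$\lim_{m\to\infty}m^2\inf_{\#V\le m}(W_V-W)=\frac1{12}\Big(\int_{\mathbb T}g^{1/3}\,d\theta\Big)^3 .$$

Since $\#V_L\asymp L^2$, the error of $G_L$ is typically of order $m^{-3/2}$, while the optimal order is $m^{-2}$.

If $\sigma$ is absolutely continuous and all gaps have length $(1+o(1))2\pi/m$, part (a) gives

$$W_V=W\Big(1+\frac{\pi^2}{3m^2}+o(m^{-2})\Big).$$

The leading error is then the same for all such pairs of images, and dividing by a known constant removes it.

### 3.4. Proofs of Sections 3.1–3.3

Assign each gap of $V_L$ to the endpoint vector with the smaller $\infty$-norm, breaking ties arbitrarily. Each vector receives at most two gaps.

**Lemma 3.5.** *A gap assigned to $v$ has length at most $\pi/(L|v|)$. For fixed $v$ and large $L$, both gaps adjacent to $v$ are assigned to $v$, and their lengths are $(\lambda_v+o(1))/L$.*

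*Proof.* By (2.3), the gap $I$ between $v$ and $v'$ satisfies $\sin|I|=1/(|v||v'|)$. If it is assigned to $v$, then $|v'|>L/2$, which gives the first claim.

For fixed $v$ we have $L-\|v\|_\infty<\|v'\|_\infty\le L$, and the direction of $v'$ tends to that of $v$. Hence $|v'|\sim L|v|/\|v\|_\infty$. ∎

*Proof of Theorem 3.1.* Let $\mathcal M(\theta)=\sup_{r>0}\sigma([\theta-r,\theta+r])/r$. The Hardy–Littlewood inequality $|\{\mathcal M>t\}|\le CW/t$ shows that $\mathcal M^{3/4}$ is integrable. Therefore

$$\int\Big(\sum_v|v|^{-3}\mathcal M(\theta_v+\phi)\Big)^{3/4}d\phi\le\sum_v|v|^{-9/4}\int\mathcal M^{3/4}<\infty .$$

Hence almost every $\phi$ has the following three properties:

1. $\sum_v|v|^{-3}\mathcal M(\theta_v+\phi)<\infty$.
2. At every point $\theta=\theta_v+\phi$, the total variation of $\sigma-g(\theta)\,\mathrm{Leb}$ on $[\theta-r,\theta+r]$ is $o(r)$ (Lebesgue's differentiation theorem).
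3. At all these points, $g_k(\theta)\to g(\theta)$.

Fix such a $\phi$. Let $3I$ be the arc concentric with $I$ and three times as long. If $I$ is assigned to $v$, then (2.2) and Lemma 3.5 give

$$L^3\int e_I\,d\sigma\le L^3|I|^2\sigma(3I)\le2\pi^3|v|^{-3}\mathcal M(\theta_v+\phi).\tag{3.1}$$

For each of the two gaps adjacent to a fixed $v$, property 2 gives

$$L^3\int e_I\,d\sigma\to\frac{\lambda_v^3}{12}\,g(\theta_v+\phi).$$

By dominated convergence,

$$L^3\sum_I\int e_I\,d\sigma\to\Lambda(\phi)<\infty.\tag{3.2}$$

With (2.4), this proves the upper bound.

For the lower bound, fix $k$ and a finite set $U$ of primitive vectors. For large $L$, the gaps adjacent to the vectors of $U$ are distinct and shorter than $\delta_k$. Proposition 2.2 yields

$$\liminf_L L^3(W_L-W)\ge\frac16\sum_{v\in U}\lambda_v^3\,g_k(\theta_v+\phi).$$

Let $k\to\infty$, and then let $U$ increase to the set of all primitive vectors.

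Finally, $\{\Lambda>0\}$ contains the translates of $\{g>0\}$ by the dense set of angles $-\theta_v$. If $\{g>0\}$ has positive measure, their union has full measure by the density theorem. ∎

*Proof of Corollary 3.2.* The mean over $\phi$ of the right side of (2.4) is $\frac W{2\pi}\sum_I\int e_I\,d\theta$. By (2.2), Lemma 3.5 and dominated convergence, this equals $(\kappa W+o(1))L^{-3}$. The mean of $\Lambda$ is $\kappa\int g=\kappa W$, so Fatou's lemma gives the reverse inequality. To conclude, note that $W_L\to W$ uniformly in $\phi$. ∎

*Proof of Theorem 3.3.* Let $\ell=\operatorname{Lip}f$. We write $[x]$ for the centre of the cell containing $x$, and use a bar for cell averages.

*Lower bounds.* Let $\psi$ be a potential for $|\cdot|$ or for $\|\cdot\|_L$. It is $\sqrt2$-Lipschitz, and $\bar\psi$ is admissible on the centres. The corresponding discrete cost is thus at least

$$\int\bar\psi f=\int\psi f-\int(\psi-\bar\psi)(f-\bar f).$$

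Hence

$$W^h\ge W-Ch^2,\qquad F_L^h\ge W_L-Ch^2.\tag{3.3}$$

*The Euclidean upper bound.* We push $\gamma$ forward by $(x,y)\mapsto([x],[y])$. Write $z=y-x$ and $z'=[y]-[x]$, so that $|z'-z|\le\sqrt2h$. For $\gamma$-a.e. pair we have $f(x)<0<f(y)$, and so $f(y)\le\ell|z|$. Consequently

$$\int|z|^{-1}d\gamma\le\ell\,|\{f>0\}|.\tag{3.4}$$

Let $u$ be a Euclidean potential. For $\gamma$-a.e. pair, $u$ is differentiable at $x$ and at $y$, with gradient $z/|z|$. Since

$$|z'|\le|z|+\frac z{|z|}\cdot(z'-z)+\frac{h^2}{|z|},$$

we obtain

$$\int|z'|\,d\gamma\le W+\int f(x)\nabla u(x)\cdot([x]-x)\,dx+Ch^2.\tag{3.5}$$

We claim that $f\nabla u$ has bounded variation. On $U=\{f>0\}$,

$$u(y)=\min_{x\in\operatorname{supp}f_-}\big(u(x)+|y-x|\big),$$

and every competitor satisfies $|y-x|\ge f(y)/\ell$. Thus $u$ is locally semiconcave in $U$, and $D^2u\le(\ell/f)\,\mathrm{Id}$ in the sense of measures. The norm of a positive semidefinite matrix is at most its trace, so

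$$|D^2u|\le4\ell/f-\Delta u.$$

Multiply by $(f-\varepsilon)_+$, which has compact support in $U$, and integrate by parts. This gives $\int(f-\varepsilon)_+\,d|D^2u|\le5\ell|U|$. So $(f-\varepsilon)_+\nabla u$ has variation at most $6\ell|U|$. Let $\varepsilon\to0$ and treat $f_-$ in the same way to obtain the claim.

The function $[x]-x$ has mean zero on each cell. The Poincaré inequality for $BV$ functions [6, §5.6], applied cell by cell, bounds the middle term of (3.5) by $Ch^2$. Therefore

$$W^h\le\int|z'|\,d\gamma\le W+Ch^2.\tag{3.6}$$

*The polygonal upper bound.* Put $E=\sum_IE_I$. If $z'\neq0$, let $I$ be a gap containing $\arg z'$. If $|I||z|\le8h$, then (2.2) gives $E(z')\le Ch^2/|z|$. Otherwise $\arg z\in3I$, and $E(z')=E_I(z')\le E(z)+2h|I|$. In all cases,

$$E(z')\le E(z)+\frac{Ch^2}{|z|}+2h\Big(\sum_I|I|^2\mathbf 1_{3I}(\arg z)\Big)^{1/2}.$$

By Cauchy–Schwarz, (3.4) and (3.1), the integral of the last term is at most

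$$Ch\Big(\sum_I|I|^2\sigma(3I)\Big)^{1/2}\le C_\phi\,hL^{-3/2}.$$

With Lemma 2.1 and (3.6), we conclude that

$$F_L^h\le W+\sum_I\int e_I\,d\sigma+C_\phi hL^{-3/2}+Ch^2.$$

Now combine this with (3.2), (3.3), (3.6) and Theorem 3.1. ∎

*Proof of Theorem 3.4.* (a) For $\delta\le\delta_k$, Proposition 2.2 and (2.2) give

$$\sum_I\int e_I\,g\,d\theta\le(1+O(\delta^2))(W_V-W)+\frac{\delta^2}4\int(g-g_k)_+\,d\theta.$$

We have $W_V-W=O(\delta^2)$, and the last integral tends to zero as $k\to\infty$. Together with (2.4), this proves (a).

(b) Fix $k$. By adding $O_k(1)$ vectors to $V$, we make all gaps shorter than $\delta_k$ without increasing $W_V$. Proposition 2.2 and Hölder's inequality give

$$W_V-W\ge\frac1{12}\sum_I\Big(\int_Ig_k^{1/3}\Big)^3\ge\frac{\big(\int g_k^{1/3}\big)^3}{12\,(m+O_k(1))^2}.$$

Let $m\to\infty$, and then use Fatou's lemma in $k$ to get the lower bound.

For the upper bound, let $a>0$ be continuous on $\mathbb T$. Cut $\mathbb T$ into $m-4$ arcs on which $a$ has equal integrals, and move their endpoints by $o(1/m)$ to lattice directions. The arc at $\theta$ has length $(1+o(1))\|a\|_1/(m\,a(\theta))$.

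By (2.2), the function $m^2\sum_Ie_I$ is at most $(1+o(1))\|a\|_1^2/(4a^2)$, and it converges weakly-$*$ in $L^\infty$ to $\|a\|_1^2/(12a^2)$. Adding the four axis vectors only lowers the gauge. If $\sigma^s$ is the singular part of $\sigma$, then (2.4) bounds the upper limit in (b) by

$$\|a\|_1^2\Big(\frac1{12}\int\frac g{a^2}\,d\theta+\frac14\int\frac{d\sigma^s}{a^2}\Big).$$

Choose continuous $a_i\ge\varepsilon$ that tend to $g^{1/3}+\varepsilon$ in $L^1$ and a.e., and tend to $+\infty$ $\sigma^s$-a.e. This is possible because $\sigma^s$ is carried by an increasing union of compact null sets. Let $i\to\infty$, and then $\varepsilon\to0$. ∎

**Remark 3.6.** Theorem 3.1 can fail at exceptional orientations, and it can fail for measures without densities.

*Exceptional orientations.* If $\nu$ is the translate of $\mu$ by $z$, then $W_L=\|z\|_L$. At the midpoint of a gap adjacent to a fixed $v$, we have $e_I\sim\lambda_v^2/(8L^2)$. So, for each $k\ge2$, the set of $\phi$ such that $W_L-W>1/(L^2\log L)$ for some $L\ge k$ is open and dense. By Baire's theorem, there are orientations for which this happens infinitely often.

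*Singular measures.* Let $\mu$ be uniform on $\{(t,0):1\le|t|\le2\}$, and let $\nu$ be uniform on the two points $(0,\pm1)$. Every coupling is optimal for the Euclidean cost and has an absolutely continuous direction measure. Hence $\Lambda>0$ a.e.

Now send each point to the target that is nearer for $\|\cdot\|_L$, splitting ties equally. This is a coupling, by central symmetry. With $e=\sum_Ie_I$, it gives

$$W_L-W\le C\int\min\{e(\theta),e(-\theta)\}\,d\theta .$$

For $\phi$ outside a countable set and any fixed $R$, the union of the gaps assigned to vectors with $|v|\le R$ is eventually disjoint from its mirror image. The other gaps contribute $O(L^{-3}/R)$, by Lemma 3.5. Thus $W_L-W=o(L^{-3})$.

## 4. Potentials for Polygonal Gauges: General Theory

In this section we prove Proposition 2.2.

### 4.1. Transport rays and bundles

Fix a Euclidean potential $u$ on $\mathbb R^2$. After truncating it outside its range on the supports, we may assume that it is bounded. The *slack*

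$$s(x,y)=|y-x|-u(y)+u(x)\ge0$$

vanishes $\gamma$-a.e. A *ray* is a maximal oriented segment $[A,B]$ with $A\ne B$ and $s(A,B)=0$. Along a ray, $u$ grows at unit speed.

If $s(x,y)=s(y,z)=0$, the triangle inequality forces $y\in[x,z]$ and $s(x,z)=0$. This has two consequences.

- **(R1)** Two distinct rays can meet only at a common initial point or at a common final point.
- **(R2)** If $y$ is interior to the ray $[A,B]$ and $s(x,y)=0$, then $x\in[A,y]$.

If $x\pm rn$ lie on a ray with unit direction $n$, comparison with the values of $u$ at these two points gives

$$|u(x+\xi)-u(x)-n\cdot\xi|\le\frac{|\xi|^2}{2r}\qquad\text{for all }\xi.\tag{4.1}$$

A *bundle* is a family of rays $R_\theta=[A_\theta,B_\theta]$, indexed by a compact set $\Theta\subset\mathbb T$, such that:

- $R_\theta$ has direction $n_\theta$, and its endpoints are continuous in $\theta$;
- $R_\theta\subset\{x:x\cdot n_\theta^\perp=P(\theta)\}$ for a $C^1$ function $P$ defined near $\Theta$.

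The *focus* of $R_\theta$ is $c_\theta=P(\theta)n_\theta^\perp-P'(\theta)n_\theta$. For $x\in R_\theta$, put $\rho(x)=(x-c_\theta)\cdot n_\theta$. The bundle is *diverging* if $\rho\ge0$ on all its rays, and *converging* if $\rho\le0$ on all its rays.

**Lemma 4.1.** *There are countably many bundles, each diverging or converging and no two sharing a ray, such that the directions of all remaining rays form a null set.*

*Proof.* Let $T_r$ be the closed set of points lying on a ray at distance at least $r$ from both its ends. For $x,x'\in T_r$ with directions $n,n'$,

$$4r=[u(x+rn)-u(x'-rn')]+[u(x'+rn')-u(x-rn)]\le2\sqrt{|x-x'|^2+r^2|n+n'|^2}.$$

Hence $|n-n'|\le|x-x'|/r$.

Every ray meets one of the countably many compact sets $Z=T_r\cap\Sigma$, where $r$ is rational and $\Sigma$ is a horizontal or vertical segment with rational ends and length at most $r$. On $Z$, the angle $\theta(z)$ of the ray through $z$ is Lipschitz. The endpoints of this ray are Borel functions of $z$, since their distances from $z$ are upper semicontinuous.

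A Lipschitz function on a line agrees with a $C^1$ function outside a set of arbitrarily small measure [6, §6.6]. With Lusin's theorem, this writes $Z$, up to a set of length zero, as a countable union of compact sets on each of which the endpoints are continuous and $\theta$ agrees with a $C^1$ function $\vartheta$. The discarded set and the sets $\{\vartheta'=0\}$ yield only a null set of directions.

The rest is a countable union of compact pieces, each inside an interval where $\vartheta'\ne0$. Inverting $\vartheta$ turns each piece into a bundle, with $P(\theta)=\vartheta^{-1}(\theta)\cdot n_\theta^\perp$.

Let $\theta_0$ be a non-isolated point of the index set of such a bundle. This excludes only countably many directions. As $\theta\to\theta_0$, the lines of $R_\theta$ and $R_{\theta_0}$ meet at a point tending to $c_{\theta_0}$. If $c_{\theta_0}$ were interior to $R_{\theta_0}$, continuity of the endpoints would make the two rays cross, contrary to (R1). So $\rho$ has one sign on $R_{\theta_0}$.

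Finally, enumerate the bundles and delete from each the rays of the earlier ones. Split what remains according to the sign of $\rho$, and exhaust these Borel index sets by disjoint compact sets, up to null sets. ∎

Let $\Theta_j$ be the index set of the $j$-th bundle. Let $\sigma_j$ be the part of $\sigma$ that comes from pairs lying on its rays, and let $g^{(j)}$ be the density of the absolutely continuous part of $\sigma_j$, taken to be zero off $\Theta_j$. Lemma 4.1 gives

$$\sum_jg^{(j)}=g\quad\text{a.e.}\tag{4.2}$$

For an arc $I$, define $\bar w_{I,j}(x)=|\rho(x)|\,e_I(\theta)$ if $x$ is interior to a ray $R_\theta$ of bundle $j$, and $\bar w_{I,j}(x)=0$ otherwise.

The endpoints of the rays of a bundle form a null set, since they are the image of two graphs under the $C^1$ map $(\theta,t)\mapsto P(\theta)n_\theta^\perp+tn_\theta$. Hence, by (R1), for $\gamma$-a.e. pair $(x,y)$, either both points are interior to the same ray of the bundle, or $\bar w_{I,j}$ vanishes at both. In the first case $\rho(y)-\rho(x)=|y-x|$. Therefore

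$$\int\bar w_{I,j}\,f\,dx=\pm\int e_I\,d\sigma_j,\tag{4.3}$$

with the plus sign for a diverging bundle and the minus sign for a converging one.

### 4.2. Modifying the potential over one gap

By (4.3), adding $\pm\bar w_{I,j}$ to $u$ would gain exactly the required amount. We now approximate this modification by an admissible one. Let

$$\|z\|_I=\max\{|z|,\,p_I\cdot z\}=|z|+E_I(z).$$

We fix one bundle and omit its index.

**Lemma 4.2.** *Consider a diverging bundle. Let $\Theta'\subset\Theta$ be a set on which $|[\theta-r,\theta+r]\setminus\Theta|=o(r)$ uniformly. Let $\eta>0$ be less than a quarter of the length of every ray, and put*

$$K=\bigcup_{\theta\in\Theta}[A_\theta,\,B_\theta-\eta n_\theta].$$

*For every short arc $I$ meeting $\Theta'$ there is a continuous function $w_I\ge0$ such that, uniformly as $\delta=|I|\to0$:*

1. *$u+w_I$ is admissible for $\|\cdot\|_I$;*
2. *the support of $w_I$ lies within distance $o(1)$ of $K$;*
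3. *$\|w_I-\bar w_I\|_{L^1}\le(C\eta+o(1))\,\delta^3$, where $C$ depends only on the bundle.*

*For a converging bundle the same holds with $u-w_I$ and $K=\bigcup[A_\theta+\eta n_\theta,\,B_\theta]$.*

*Proof.* The substitution $u(x)\mapsto-u(-x)$ preserves admissibility and the directions of the rays, and it exchanges the two kinds of bundle. So we treat only the diverging case.

Pick $\theta_0\in I\cap\Theta'$. Put the origin at $c_{\theta_0}$, measure angles from $\theta_0$, and subtract a constant from $u$. Then

$$R_0=[a,b]\times\{0\},\qquad0\le a<b\le C,\qquad u(t,0)=t\ \text{ on }[a,b],\qquad P(0)=P'(0)=0 .$$

All estimates below are uniform in $\theta_0$, by the assumption on $\Theta'$ and the uniform continuity of $P'$ and of the endpoints. Constants denoted by $C$ depend only on the bundle.

*Step 1: the bundle is almost a cone.* Fix $\tau\in(0,\eta)$ and $H>0$, and let

$$Q=[a+\tau,\,b-\eta]\times[-H\delta,H\delta].$$

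We claim that

$$\sup_Q\big|u(x)-|x|\big|=o(\delta^2),\qquad\|\bar w_I-E_I\|_{L^1(Q)}=o(\delta^3).\tag{4.4}$$

For $t\in[a+\tau,b-\eta]$, the line $x\cdot n_\theta^\perp=P(\theta)$ meets $\{x_1=t\}$ at the height

$$Y(\theta)=t\tan\theta+P(\theta)/\cos\theta .$$

We have $Y(0)=0$, and $Y'=t+o(1)$ for $\theta=O(\delta)$. Since $t\ge\tau$, the function $Y$ maps an interval of length $O(\delta)$ diffeomorphically onto $[-H\delta,H\delta]$.

Call the height $Y(\theta)$ *good* if $\theta\in\Theta$. The other heights have measure $o(\delta)$. A point $x=(t,y)$ at a good height lies on $R_\theta$, at distance at least $\tau/2$ from its ends, and satisfies

$$\theta=y/t+o(\delta)=\arg x+o(\delta),\qquad\rho(x)=|x|+o(1).$$

By (2.2), $\bar w_I=E_I+o(\delta^2)$ at good heights. Both functions are $O(\delta^2)$ on all of $Q$. This proves the second estimate in (4.4).

For the first, fix an integer $q$ and let $|y|\le H\delta$. Put $y_0=0$ and $y_q=y$, and choose good heights $y_i=iy/q+o(\delta)$ for $0<i<q$. Applying (4.1) at $(t,y_i)$ gives

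$$u(t,y_{i+1})-u(t,y_i)=\frac{i\,y^2}{q^2t}+O(\delta^2/q^2)+o(\delta^2),$$

where the $O$-constant does not depend on $q$. Summing over $i$,

$$u(t,y)=t+\frac{y^2}{2t}+O(\delta^2/q)+o(\delta^2).$$

Since $q$ is arbitrary and $|x|=t+y^2/(2t)+O(\delta^4)$, claim (4.4) follows.

*Step 2: definition of $w_I$.* Let $t_0=b-\eta$. Let $\mathcal C$ be the closed cone with apex at the origin and directions in $I$, and let $S=\mathcal C\cap\{x_1=t_0\}$. The points $y\in S$ satisfy $|y_2|\le C\delta$. Define

$$\psi(x)=\max_{y\in S}\big(p_I\cdot y-\|y-x\|_I\big),\qquad w_I=(\psi-u)_+ .$$

Both $\psi$ and $u$ are admissible for $\|\cdot\|_I$, and so is their maximum $u+w_I$. This proves assertion 1.

We have $\psi(x)\le p_I\cdot x$ everywhere. Equality holds if $x\in\mathcal C$ and $x_1\le t_0$, as one sees by taking $y$ on the same half-line from the origin as $x$. Outside $\mathcal C$ we have $p_I\cdot x\le|x|$. Hence $(\psi(x)-|x|)_+=E_I(x)$ whenever $x_1\le t_0$, and (4.4) yields

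$$\|w_I-\bar w_I\|_{L^1(Q)}=o(\delta^3).\tag{4.5}$$

*Step 3: the size and support of $w_I$.* Suppose that $w_I(x)>0$, and let $y\in S$ attain the maximum in $\psi(x)$. By (2.2), and by (4.4) on a box containing $S$, for small $\delta$ we have

$$0<w_I(x)\le p_I\cdot y-u(y)-s(x,y)\le C\delta^2-s(x,y).$$

So $w_I\le C\delta^2$ and $s(x,y)\to0$. As $u$ is bounded, $x$ stays in a compact set.

Along any sequence with $\delta\to0$, we may pass to a subsequence along which $\theta_0$ and $x$ converge in the original coordinates. Then $y$ converges to an interior point of the limit ray, and (R2) applies to the limits. It follows that, uniformly,

$$\operatorname{dist}\big(x,\,[a,t_0]\times\{0\}\big)=o(1).\tag{4.6}$$

This proves assertion 2.

We also need a sharper bound on $x_2$. Put $d=b-x_1$ and $\xi=y-x$. By (4.6), we have $d\ge3\eta/4$ and $|\xi|\le d-\eta/2$ for small $\delta$. Comparison with the point $(b,0)$ gives

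$$u(x)\ge b-|(b,0)-x|\ge x_1-\frac{x_2^2}{2d}.$$

Since $p_I\cdot y\le t_0+C\delta^2$ and $\xi_2^2\le2|\xi|\,(|\xi|-\xi_1)$, we also have

$$\psi(x)\le p_I\cdot y-|\xi|\le x_1+C\delta^2-\frac{\xi_2^2}{2d-\eta}.$$

The inequality $\psi(x)>u(x)$ therefore implies

$$\frac{(x_2-y_2)^2}{2d-\eta}-\frac{x_2^2}{2d}\le C\delta^2 .$$

For fixed $\eta$, the coefficient of $x_2^2$ on the left is bounded below by a positive constant, and $|y_2|\le C\delta$. Hence $|x_2|\le H\delta$, with $H$ depending only on $\eta$ and on the bundle.

*Step 4: the ends of the rays.* The function $\bar w_I$ is at most $C\delta^2$. It is carried by the rays with $|\theta|\le\delta$, which lie in $[a-o(1),b+o(1)]\times[-C\delta,C\delta]$. Define $Q$ with the constant $H$ of Step 3, enlarged so that $H\ge C$. Then

$$\int_{\mathbb R^2\setminus Q}\bar w_I\le C(\tau+\eta+o(1))\,\delta^3,\qquad\int_{\mathbb R^2\setminus Q}w_I\le CH(\tau+o(1))\,\delta^3 .$$

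Neither $w_I$ nor $H$ depends on $\tau$. Combining these bounds with (4.5) and letting $\tau\to0$ proves assertion 3. ∎

### 4.3. Error bounds

*Proof of Proposition 2.2.* Let $\varepsilon=2^{-k}$. By (4.2), Lebesgue's differentiation theorem and Egorov's theorem, there are an integer $J$ and a Borel set $\Omega$ with $|\mathbb T\setminus\Omega|\le\varepsilon$ such that:

- $\sum_{j\le J}g^{(j)}\ge g-\varepsilon$ on $\Omega$;
- for each $j\le J$ and uniformly in $\theta\in\Omega\cap\Theta_j$, both $|[\theta-r,\theta+r]\setminus\Theta_j|$ and the total variation of $\sigma_j-g^{(j)}(\theta)\,\mathrm{Leb}$ on $[\theta-r,\theta+r]$ are $o(r)$.

Apply Lemma 4.2 to the first $J$ bundles, with $\Theta_j'=\Omega\cap\Theta_j$. Choose first $\eta$ and then $\delta_k$ so small that

$$\int e_I\,d\sigma_j-\|f\|_\infty\|w_{I,j}-\bar w_{I,j}\|_{L^1}\ge\Big(g^{(j)}(\theta)-\frac\varepsilon J\Big)\frac{|I|^3}{12}\tag{4.7}$$

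whenever $|I|\le\delta_k$, $j\le J$ and $\theta\in I\cap\Theta_j'$.

The compact sets $K$ of the diverging bundles omit the final points of their rays, and those of the converging bundles omit the initial points. By (R1), sets of the first kind are disjoint from sets of the second kind. After decreasing $\delta_k$, the same is true of the supports of the corresponding functions $w_{I,j}$.

Now fix a stencil and an orientation. Take any family of gaps with $|I|\le\delta_k$, and a point $\theta_I\in I\cap\Omega$ in each. Consider the pairs $(I,j)$ with $j\le J$ and $\theta_I\in\Theta_j$. Let $w^+$ be the maximum of the $w_{I,j}$ over the pairs with a diverging bundle, and $w^-$ the maximum over those with a converging bundle. An empty maximum is zero.

Since $\|\cdot\|_I\le\|\cdot\|_V$, both $u+w^+$ and $u-w^-$ are admissible for $\|\cdot\|_V$. The supports of $w^+$ and $w^-$ are disjoint, so near each point the function

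$$\tilde u=u+w^+-w^-$$

coincides with one of these two. Subdividing any segment into short pieces shows that $\tilde u$ is admissible.

At each point at most one of the functions $\bar w_{I,j}$ is nonzero, so their sums equal their maxima. We use the inequality $|\max a_i-\max b_i|\le\sum|a_i-b_i|$, then (4.3) and (4.7):

$$
\begin{aligned}
W_V-W\ \ge\ \int(w^+-w^-)f\ &\ge\ \sum_{(I,j)}\Big(\int e_I\,d\sigma_j-\|f\|_\infty\|w_{I,j}-\bar w_{I,j}\|_{L^1}\Big)\\
&\ge\ \frac1{12}\sum_I\big(g(\theta_I)-2\varepsilon\big)|I|^3 .
\end{aligned}
$$

The family of gaps and the points $\theta_I$ were arbitrary. So the proposition holds with $g_k=(g-2\varepsilon)_+\mathbf 1_\Omega$. The Borel–Cantelli lemma gives $g_k\to g$ a.e. ∎

## 5. Comparison with numerical experiments

We ran no new experiments. The table compares the leading term of Corollary 3.2 with the relative errors reported in [1, §5.3] for 450 pairs of $128\times128$ benchmark images.

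| $L$ | Worst-case bound of [1] | Mean error measured in [1] | $\kappa L^{-3}$ |
|---|---|---|---|
| 2 | 2.675% | 1.291% | 2.01% |
| 3 | 1.291% | 0.463% | 0.596% |
| 5 | 0.486% | 0.121% | 0.129% |
| 10 | 0.124% | 0.019% | 0.016% |

The last column contains no fitted parameter. The comparison is only illustrative, since the benchmark is not randomly rotated and includes rough images such as white noise.

## 6. Conclusion

On a fixed pair of images with $g\not\equiv0$, and for almost every orientation, the error of $G_L$ in the fine-grid limit has exact order $L^{-3}$. Its constant is read off from the directions of one Euclidean optimal plan. The same lower bound identifies the error of the best stencil of a given size.

Our results give no rate for the $o(1)$ terms. On finite grids, Theorem 3.3 determines the leading term only for $L=o(N^{2/3})$. Whether the cubic law persists in the whole range $L=o(N)$ remains open.
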